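# Like-Minded Teachers Reveal a Nearly Optimal Policy for Typical Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov decision process (MDP) in which each of several teachers acts optimally for a random perturbation of an unknown linear reward and shows a single trajectory. Noothigattu, Yan, and Procaccia (2021) showed how to match the average teacher, and asked whether one can do better in typical instances. We prove that in *every* MDP, for *most* underlying rewards, one can learn a nearly optimal policy. Under Gaussian noise, the number of teachers is polynomial in the inverse of the normalized error and in the noise-to-signal ratio. It does not depend on the number of features, states, or actions, and the algorithm calls a planner twice per teacher. For worst-case rewards, by contrast, the number of teachers must be exponential in the number of features. If the features are randomly oriented, the algorithm need not even know the noise distribution: its regret tends to zero as the numbers of teachers and features grow.

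## 1 Introduction

*Inverse reinforcement learning (IRL)* uses demonstrations to find a good policy when the reward is unknown (Abbeel and Ng 2004). Demonstrations often come from many people who want roughly, but not exactly, the same thing. Noothigattu, Yan, and Procaccia (2021), henceforth NYP, call such teachers *like-minded*. Each teacher optimizes a noisy copy of a common reward, and the learner is judged by the common reward.

NYP show that matching feature expectations earns the reward of the *uniform mixture* of the teachers' policies. This leaves a gap to the optimum that more teachers do not close. They recover the optimal policy only in one-state MDPs with Gaussian noise, under a rank condition, and leave the removal of these assumptions open.

The difficulty is that the teachers' errors need not cancel. Their rewards average to the truth, but behavior is a discontinuous function of the reward, and the optimal policy may resemble nothing that any teacher ever does. Our question is therefore:

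*Can a small number of like-minded teachers, each observed once, lead an efficient learner to a nearly optimal policy, with no assumption on the structure of the MDP?*

**Our Model and Results.** We work in the model of NYP, scaled so that the true weight vector $w^\star\in\mathbb R^d$ has length about $1$ and feature expectations have length at most $1$. The noise vectors have typical length $\nu$.

Section 3 gives the algorithm. It matches the observed features with a simulated population of noisy teachers in which one noiseless teacher has been planted. It then returns the planted teacher's policy.

Section 4 contains the main result (Theorem 4.1). In every MDP, under Gaussian noise, $O((1+\nu^2)/\epsilon^{20})$ teachers suffice for regret $\epsilon$ on average over an isotropic Gaussian $w^\star$. For fixed small $\epsilon$ this is optimal up to a constant factor, even among learners that are handed the teachers' reward vectors. Theorem 4.3 improves the exponent from $20$ to $4$ at the cost of a factor $d^2$. It also shows that for *every* $w^\star$ the algorithm competes with the best of $k$ teachers. Near-optimality for every $w^\star$ requires $e^{\Omega(d)}$ teachers (Theorem 4.4).

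Section 5 treats unknown noise. For any MDP whose feature space is randomly rotated, any $w^\star$, and any independent noise satisfying moment conditions, the regret vanishes as $n,d\to\infty$ (Theorem 5.1). Without the rotation this is impossible (Theorem 5.2).

**Related work.** With known Gaussian noise, the teachers' mean feature vector determines $w^\star$ up to directions that affect all policies equally. This follows from Berthet et al. (2020, Proposition 2.2), in the tradition of Hotz and Miller (1993). It implies that the non-identifiability claim of NYP (their Lemma 4.2 and Theorem 4.3) fails for Gaussian noise. Their proof disregards the coordinates in which $w^\star$ vanishes, although the noise acts on them. Theorems 4.4 and 5.2 give two senses in which their negative message is nevertheless right.

Identifiability does not bound the number of teachers. Berthet et al. prove asymptotic normality, with a covariance that involves an instance-dependent inverse Hessian. When whole policies are observed, the problem becomes Gaussian mean estimation from convex coarse data (Fotakis et al. 2021). Kalavasis et al. (2026) solve that problem efficiently with $\tilde O(d/\epsilon^2)$ samples times an inverse power of an information-preservation parameter, which can be arbitrarily small in an MDP. Our bounds have no such parameter and use only single trajectories.

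Other approaches to surpassing demonstrators rely on known signs of the weights (Syed and Schapire 2008), generated rankings (Brown, Goo, and Niekum 2019), expertise models (Beliaev et al. 2022), or declared suboptimality levels (Kim et al. 2026).

Our main tool is stochastic localization (Eldan 2013), with a capped control similar to that of Eldan, Mikulincer, and Zhai (2020). We credit other borrowed ideas where they are used.

## 2 MDP Terminology

The learner knows a finite MDP $\{S,A,T,\gamma,D\}$ and a feature map $\phi:S\times A\to\mathbb R^d$. A trajectory of length $L$ has features $\phi(\tau)=\sum_{t=0}^L\gamma^t\phi(s_t,a_t)$. A policy $\pi$, possibly a mixture, has feature expectation $\mu(\pi)=\mathbb E[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\mid\pi]$ and reward $R^w(\pi)=\langle w,\mu(\pi)\rangle$.

Norms are Euclidean for vectors and operator norms for matrices. We scale the features so that $\|\phi(s,a)\|\le1-\gamma$. To translate our bounds to the convention $\|\phi\|_\infty\le1$ of NYP, multiply regrets by $\sqrt d/(1-\gamma)$.

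The feature expectations form a polytope $K$ in the unit ball. Let $\pi_w$ take the first optimal action for $w$ in each state, and put
$$x(w)=\mu(\pi_w),\qquad h(w)=\langle w,x(w)\rangle=\max_{y\in K}\langle w,y\rangle .$$
Then $h$ is convex, $\nabla h=x$ almost everywhere, and $x(tw)=x(w)$ for $t>0$. The *regret* of $\pi$ is $\mathrm{Reg}(\pi)=h(w^\star)-R^{w^\star}(\pi)$.

Teacher $i\in\{1,\dots,n\}$ has weights $w_i=w^\star+\eta_i$, where the $\eta_i$ are i.i.d. The learner sees one trajectory $\tau_i$ of $\pi_{w_i}$. We write $\pi^u$ for the uniform mixture of these policies and $\mathcal N_r$ for $\mathcal N(0,r^2I/d)$.

Our running example is the *cube bandit*. It has one state, $\gamma=0$, and arms with features $\{\pm1/\sqrt d\}^d$.

## 3 Planting a Perfect Teacher

Fix $\nu>0$, let $\xi\sim\mathcal N_\nu$, and define
$$G(w)=\mathbb E\,x(w+\xi),\qquad \Delta_w(v)=\langle v,\;G(w+v)-G(w)\rangle .$$
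Thus $G(w)$ is the mean feature vector of a Gaussian population centered at $w$. The quantity $\Delta_w(v)\ge0$ measures how strongly that population reacts to a shift $v$.

One could fit $\theta$ so that $G(\theta)$ matches the data, and return $\pi_\theta$. But a policy that the population almost never uses leaves almost no trace in $G$, so this may return a policy for which there is no evidence. We instead match the data with $(G(\theta)+\beta x(\theta))/(1+\beta)$. The recommended policy is then itself checked against the data, much as in pessimistic offline RL (Xie et al. 2021).

**The planted-teacher algorithm.** The parameters are $\nu>0$, $\beta\in(0,1]$ and $\kappa>0$. Start at $\theta_1=0$. For $i=1,\dots,n$, draw a fresh $\xi_i\sim\mathcal N_\nu$ and set
$$g_i=x(\theta_i+\xi_i)+\beta x(\theta_i)-(1+\beta)\phi(\tau_i),\qquad 
\theta_{i+1}=\frac n{n+1}\Big(\theta_i-\frac{g_i}{\kappa n}\Big).$$
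Return the uniform mixture $\hat\pi$ of $\pi_{\theta_1},\dots,\pi_{\theta_n}$.

For $\beta=0$, $g_i$ would be the stochastic gradient of Berthet et al. (2020). The following definition describes the policies with which $\hat\pi$ competes.

**Definition 3.1.** A triple $(y,c,e)$ with $y\in K$ and $c,e\ge0$ is a *$\beta$-certificate* for $w$ if
$$\beta\langle v,G(w)-y\rangle\le\Delta_w(v)+c+e\|v\|\qquad\text{for all }v\in\mathbb R^d .$$

Informally, any change of weights that makes $y$ look worse relative to the population must visibly change the population's behavior.

**Theorem 3.2.** *Let $(y,c,e)$ be a $\beta$-certificate for $w$. Suppose that the trajectories are i.i.d. with $\|\mathbb E\phi(\tau_i)-G(w)\|\le\delta$, and that $n\ge\kappa^{-2}$. Then*
$$\langle w,y\rangle-\mathbb ER^w(\hat\pi)\le\frac1\beta\Big(c+\kappa\,(2\|w\|^2+8)+\frac{e^2+4\delta^2}{\kappa}\Big).$$

The proof, in Appendix A, is an online-gradient argument of the kind that Bärmann, Pokutta, and Schneider (2017) brought to inverse optimization. The theorem constrains only the mean of the data, which will matter in Section 5.

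## 4 How Good is the Planted Teacher?

In this section $\eta_i\sim\mathcal N_\nu$ with $\nu$ known, and $\bar\nu=\max\{1,\nu\}$. For a target $\epsilon\in(0,1)$, each upper bound specifies $\beta$ and assumes
$$\kappa=\beta\epsilon,\qquad n\ge\kappa^{-2},\qquad\gamma^L\le\kappa .$$
Truncation changes $\mathbb E\phi(\tau_i)$ by at most $\gamma^L$. So Theorem 3.2 applies with $w=w^\star$ and $\delta=\kappa$, and gives
$$\langle w^\star,y\rangle-\mathbb ER^{w^\star}(\hat\pi)\le c/\beta+\epsilon\,\big(2\|w^\star\|^2+12+e^2/\kappa^2\big).\tag{1}$$

### 4.1 It is Nearly Optimal for Typical Rewards

Let $w^\star\sim\mathcal N_1$ and $\rho=(1+\nu^2)^{-1/2}$. The rescaled teacher $w'=\rho w_i$ has law $\mathcal N_1$, and $\mathbb E[w^\star\mid w']=\rho w'$. Hence in every MDP
$$\mathbb ER^{w^\star}(\pi^u)=\rho\,\mathbb Eh(w^\star).$$
In the cube bandit $\mathbb Eh(w^\star)=\sqrt{2/\pi}$, so the uniform mixture has constant regret for every $n$. The planted teacher closes this gap.

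**Theorem 4.1.** *Let $\beta=\epsilon^9/\bar\nu$, so that the requirement on $n$ is $n\ge\bar\nu^2/\epsilon^{20}$. In every MDP, if $w^\star\sim\mathcal N_1$, then $\mathbb E\,\mathrm{Reg}(\hat\pi)\le21\epsilon$.*

By Markov's inequality, the expected regret is at most $21\epsilon/p$ for all $w^\star$ outside a set of Gaussian measure $p$.

The factor $\nu^2$ is necessary. For a learner that sees $w_1,\dots,w_n$ themselves, the posterior mean of $w^\star$ has law $\mathcal N_r$ with $r^2=n/(n+\nu^2)$. Such a learner therefore earns at most $r\,\mathbb Eh(w^\star)$.

The theorem rests on the following lemma.

**Lemma 4.2** (typical rewards have good certificates)**.** *Let $r>0$, $w\sim\mathcal N_r$, $0<\epsilon<1$ and $0<\beta\le\epsilon^4$. In every MDP, almost every $w$ has a $\beta$-certificate $(y,c,e)$, depending measurably on $w$, such that*
$$\mathbb E[h(w)-\langle w,y\rangle]\le\sqrt2\,r\epsilon,\qquad \mathbb Ec\le\frac{\nu\beta^2}{\epsilon^8},\qquad \mathbb Ee^2\le2\beta^2\epsilon^2+\frac{2\beta^4}{\epsilon^{16}} .$$

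The full proof is in Appendix B.

*Proof sketch of Lemma 4.2.* Suppose we can reassign policies to the teachers so that their mean features move by $\beta(G(w)-y)$, while they lose little by their own rewards. This yields a certificate for $y$. We construct such a reassignment in three steps.

First, policies ignore the scale of the weights. After rescaling, the truth and a teacher are *siblings* $z+\alpha\zeta$ and $z+\alpha\zeta'$, with $\zeta,\zeta'$ independent standard Gaussians. Given $z$, one function $f$ describes both of their policies. Let $\bar H$ be its average Jacobian.

Second, rotate $\zeta'$ by a small angle $b$ toward an independent Gaussian vector $u$. This moves the mean features by about $b\bar Hu$, and costs only $O(b^2)$.

Third, the optimal policy $f(\zeta)$ is far from having this linear form. We therefore reveal $\zeta$ gradually, slowing down in the directions to which the conditional mean of $f$ is very sensitive. There are few such directions, so the final conditional mean $Y$ is nearly optimal. Convexity of $h$ forces $Y$ to fluctuate little where $\bar H$ is small. Its remaining fluctuation is an average of moves from the second step. ∎

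*Proof of Theorem 4.1.* Apply Lemma 4.2 with $r=1$. Our choice of $\beta$ gives $\mathbb Ec/\beta\le\epsilon$ and $\mathbb Ee^2\le4\kappa^2$. Averaging (1) over $w^\star$ bounds the regret by $\sqrt2\epsilon+\epsilon+18\epsilon\le21\epsilon$. ∎

### 4.2 It Competes With the Best Teacher for Every Reward

A second family of certificates gives a guarantee with no exceptional set, and a better dependence on $\epsilon$. Let $\sigma=\nu/\sqrt d$ be the noise per coordinate.

**Theorem 4.3.** *The following hold in every MDP.*

*(a) Let $\|w^\star\|\le1$, let $k$ be a positive integer, and let $\beta=\epsilon/(2k\max\{\epsilon,\sigma\})$. Then*
$$\mathbb ER^{w^\star}(\hat\pi)\ge\mathbb E\max_{j\le k}R^{w^\star}(\pi_{w_j})-15\epsilon .$$
*Here $4k^2\max\{\epsilon,\sigma\}^2/\epsilon^4$ teachers suffice.*

*(b) Let $w^\star\sim\mathcal N_1$ and $\beta=1/(2N)$, where $N=\lceil\bar\nu(d+1)/\epsilon\rceil$. Then $\mathbb E\,\mathrm{Reg}(\hat\pi)\le16\epsilon$. Here $O(\bar\nu^2d^2/\epsilon^4)$ teachers suffice.*

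The benchmark of NYP is the case $k=1$ of part (a). The proof is in Appendix C.

### 4.3 It is Impossible to Remove the Exceptional Set

**Theorem 4.4.** *Let $d$ be even and $\nu=1$. There is a one-state MDP in which every algorithm with $n\le e^{d/50}/6$ teachers has expected regret at least $1/12$ for some unit vector $w^\star$.*

The proof is in Appendix D. At a fixed small regret, typical rewards thus need a constant number of teachers, while the worst rewards need exponentially many.

## 5 The Unknown-Noise Problem

A learner rarely knows how its teachers differ. We now show that in high dimension it may pretend that the noise is $\mathcal N_1$, provided the features are not specially aligned with the noise.

Call the noise *$M$-regular*, for $M\ge1$, if its coordinates are independent with mean zero, $\mathbb E\|\eta_i\|^2\ge M^{-2}$, and $\mathbb E\eta_{ik}^4\le M^4/d^2$ for all $k$. The coordinates may be skewed, discrete, or differently distributed.

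**Theorem 5.1.** *Fix any MDP with $d\ge3$, any unit vector $w^\star$, and any $M$-regular noise. Replace $\phi$ by $U^\top\phi$, where $U$ is a uniformly random orthogonal matrix. Let $\epsilon=\max\{n^{-1/20},d^{-1/40}\}$, and run the algorithm with $\nu=1$, $\beta=\epsilon^9$ and $\kappa=\epsilon^{10}$. If $\gamma^L\le\kappa$, then*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le C_M\,\epsilon,$$
*where $C_M$ depends only on $M$.*

The algorithm uses no information about the noise, not even $M$. The theorem covers arbitrary dynamics with features drawn from any rotation-invariant distribution that respects our normalization.

The proof, in Appendix E, shows that the mean features of the true population are within $O(d^{-1/4})$ of those of a Gaussian one. This suffices only because Lemma 4.2 is free of $d$.

**Theorem 5.2.** *In the unrotated cube bandit, for every $n$, $d$ and algorithm that is not told the noise distribution, there are a unit vector $w^\star$ and a $6$-regular noise with i.i.d. coordinates for which the expected regret is at least $1$. The uniform mixture has expected regret exactly $1$ on these instances.*

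The proof is in Appendix D.

## 6 Discussion

For typical rewards, the gap between the average teacher and the optimum can be closed in every MDP, efficiently, and with a number of teachers that does not grow with the dimension. The method is still feature matching. The change is that it matches a population and returns that population's center.

The results have limits. We do not know the optimal dependence on $\epsilon$, and the exponents $20$ and $1/40$ are too weak to guide practice. Our errors are additive, so in an MDP whose typical optimal value is of order $d^{-1/2}$, Theorem 4.3(b) is the more useful bound. Finally, Theorem 5.1 uses the fact that all teachers have noise of about the same length. Populations with an unknown spread of competence remain open.

## Ethics Statement

The algorithm can recommend behavior that no teacher displayed. Its guarantees assume that disagreement is unbiased noise around shared values. They do not apply to shared biases or to real conflicts of interest.

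# Appendix

## A Proof of Theorem 3.2

Let $v_i=\theta_i-w$. Since $\langle\theta_i,x(\theta_i)-y\rangle\ge0$, we have $\langle w,y-x(\theta_i)\rangle\le\langle v_i,x(\theta_i)-y\rangle$. Moreover,
$$\mathbb E[g_i\mid\theta_i]=G(\theta_i)-G(w)+\beta\big(x(\theta_i)-G(w)\big)+(1+\beta)\big(G(w)-\mathbb E\phi(\tau_i)\big).$$
Using the certificate, then this identity, and then the AM–GM inequality,
$$\begin{aligned}
\beta\langle w,y-x(\theta_i)\rangle
&\le\beta\langle v_i,x(\theta_i)-G(w)\rangle+\Delta_w(v_i)+c+e\|v_i\|\\
&\le\mathbb E[\langle v_i,g_i\rangle\mid\theta_i]+c+(e+2\delta)\|v_i\|\\
&\le\mathbb E[\langle v_i,g_i\rangle\mid\theta_i]+\frac\kappa2\|v_i\|^2+c+\frac{e^2+4\delta^2}\kappa .
\end{aligned}\tag{2}$$

The update can be written as $v_{i+1}=\frac n{n+1}\big(v_i-\frac{g_i}{\kappa n}\big)+\frac1{n+1}(-w)$. Since $\|g_i\|\le4$ and $\kappa^2n\ge1$, convexity of the squared norm gives
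$$(n+1)\|v_{i+1}\|^2\le n\|v_i\|^2-\frac2\kappa\langle v_i,g_i\rangle+16+\|w\|^2 .$$
Summing over $i$ and using $v_1=-w$,
$$\sum_{i=1}^n\Big(\|v_i\|^2+\frac2\kappa\langle v_i,g_i\rangle\Big)\le(n+1)\|w\|^2+n(16+\|w\|^2)\le n\,(3\|w\|^2+16).$$
Average (2) over $i$, take expectations, and substitute this bound. ∎

## B Proof of Lemma 4.2

For all $u,v\in\mathbb R^d$ and $\chi\in K$,
$$\langle v,\chi-x(u)\rangle\le\langle v,x(u+v)-x(u)\rangle+\langle u,x(u)-\chi\rangle .\tag{3}$$
Indeed, $\langle u+v,\chi\rangle\le\langle u+v,x(u+v)\rangle\le\langle u,x(u)\rangle+\langle v,x(u+v)\rangle$.

### B.1 Siblings

Let $\rho=r/\sqrt{r^2+\nu^2}$ and $w'=\rho(w+\xi)$. Both $w$ and $w'$ have law $\mathcal N_r$, and their correlation is $\rho$. We may therefore write
$$w=z+\alpha\zeta,\qquad w'=z+\alpha\zeta',\qquad\alpha^2=(1-\rho)r^2/d,$$
where $z\sim\mathcal N(0,\rho r^2I/d)$ and the standard Gaussians $\zeta,\zeta'$ are independent. Note that
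$$\alpha\sqrt d\le r\sqrt{1-\rho^2}=\rho\nu\le r .\tag{4}$$

Given $z$, define $f(u)=x(z+\alpha u)$ and
$$\bar f=\mathbb E_{\zeta'}f(\zeta'),\qquad\bar H=\mathbb E_{\zeta'}[f(\zeta')\zeta'^\top],\qquad\Delta^z(v)=\mathbb E_{\zeta'}\langle v,x(w'/\rho+v)-x(w')\rangle .$$
Since $w'/\rho=w+\xi$ and $x$ is scale invariant,
$$\mathbb E[\bar f\mid w]=G(w),\qquad\mathbb E[\Delta^z(v)\mid w]=\Delta_w(v).\tag{5}$$
We keep $z$ fixed until the last paragraph of the proof. All constructions are measurable in $z$.

### B.2 Rotating the Teachers

**Lemma B.1.** *For $0<b\le1$ there are functions $c_0,e_0\ge0$ such that*
$$b\langle v,\bar Hu\rangle\le\Delta^z(v)+c_0(u)+e_0(u)\|v\|\qquad\text{for all }u,v .$$
*If $u$ is standard Gaussian, then $\mathbb Ec_0(u)\le\nu b^2$ and $\mathbb Ee_0(u)^2\le b^4$.*

*Proof.* Let $\zeta''=\sqrt{1-b^2}\,\zeta'+bu$ and $f^{(b)}(u)=\mathbb E_{\zeta'}f(\zeta'')$. Apply (3) at the weight vector $w'/\rho$ with $\chi=f(\zeta'')$, and average over $\zeta'$. This gives
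$$\langle v,f^{(b)}(u)-\bar f\rangle\le\Delta^z(v)+c_0(u),\qquad c_0(u)=\rho^{-1}\mathbb E_{\zeta'}\langle z+\alpha\zeta',f(\zeta')-f(\zeta'')\rangle\ge0 .$$

If $u$ is standard Gaussian, so is $\zeta''$, and $\mathbb E[\zeta'\mid\zeta'']=\sqrt{1-b^2}\,\zeta''$. The terms containing $z$ cancel in expectation, and by (4),
$$\mathbb Ec_0(u)=\frac\alpha\rho\big(1-\sqrt{1-b^2}\big)\,\mathbb E\langle\zeta',f(\zeta')\rangle\le\frac{\alpha\sqrt d}\rho\,b^2\le\nu b^2 .$$

Let $f=\sum_kf_k$ be the Hermite expansion of $f$. Then $f_0=\bar f$, $f_1(u)=\bar Hu$, and $\sum_k\mathbb E\|f_k\|^2\le1$. Mehler's formula gives $f^{(b)}=\sum_kb^kf_k$. Hence $e_0(u)=\|f^{(b)}(u)-\bar f-b\bar Hu\|$ satisfies $\mathbb Ee_0(u)^2\le b^4$. ∎

### B.3 Revealing the Truth Slowly

Put $\Lambda=1/(\epsilon\sqrt d)$ and $t_*=1-\epsilon^2$.

**Lemma B.2.** *The matrix $\bar H$ is symmetric and positive semidefinite. Moreover, we can construct a standard Gaussian $\zeta$, a Brownian motion $W$ in $\mathbb R^d$, and symmetric matrices $\Gamma_t$ adapted to $W$, such that $Y=\bar f+\int_0^{t_*}\Gamma_t\,dW_t$ lies in $K$ and*
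$$\|\Gamma_t\|\le\Lambda,\qquad\mathbb E\Gamma_t^2\preceq\Lambda\bar H,\qquad\mathbb E\langle z+\alpha\zeta,f(\zeta)-Y\rangle\le\sqrt2\,r\epsilon .$$

*Proof.* For a bounded measurable $q$ and $\Sigma\succ0$, write $q_\Sigma(p)=\mathbb Eq(p+\Sigma^{1/2}\omega)$, where $\omega$ is standard Gaussian. Then $f_\Sigma(p)\in K$.

Let $H(p,\Sigma)$ be the Jacobian of $f_\Sigma$ at $p$. It is the Hessian of the smooth convex function $p\mapsto\alpha^{-1}\mathbb Eh(z+\alpha p+\alpha\Sigma^{1/2}\omega)$, so it is symmetric and positive semidefinite. Gaussian integration by parts gives $H(0,I)=\bar H$.

Let $\psi(\lambda)=\Lambda/\max\{\Lambda,\lambda\}$ act on symmetric matrices through their eigenvalues. Starting from $p_0=0$ and $\Sigma_0=I$, solve
$$dp_t=C_t\,dW_t,\qquad d\Sigma_t=-C_t^2\,dt,\qquad C_t=\psi(H_t),\qquad H_t=H(p_t,\Sigma_t).$$
Since $0\preceq C_t\preceq I$, we have $\epsilon^2I\preceq\Sigma_t\preceq I$ for $t\le t_*$. On this range $H$ is bounded and Lipschitz. Also, $\psi$ is Lipschitz as a matrix function in the Frobenius norm. So there is a unique strong solution on $[0,t_*]$.

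The heat equation $\partial_\Sigma q_\Sigma=\frac12\nabla^2q_\Sigma$ and Itô's formula show that $q_{\Sigma_t}(p_t)$ is a bounded martingale. The same holds for $\nabla q_{\Sigma_t}(p_t)$. This has three consequences.

1. With $\omega$ independent of $W$, the vector $\zeta=p_{t_*}+\Sigma_{t_*}^{1/2}\omega$ is standard Gaussian, because $\mathbb Eq(\zeta)=q_I(0)$ for every $q$.
2. $\mathbb EH_t=\bar H$.
3. $Y=f_{\Sigma_{t_*}}(p_{t_*})=\mathbb E[f(\zeta)\mid W]$ lies in $K$ and has the stated form, with $\Gamma_t=H_tC_t$.

The matrix $\Gamma_t$ is $H_t$ with its eigenvalues capped at $\Lambda$. Thus $\|\Gamma_t\|\le\Lambda$ and $\Gamma_t^2\preceq\Lambda H_t$, which gives the first two bounds.

For the third, $\mathrm{tr}(I-C_t^2)$ is at most the number of eigenvalues of $H_t$ above $\Lambda$, and hence at most $\mathrm{tr}(\Gamma_t^2)/\Lambda^2$. By the Itô isometry, $\mathbb E\int_0^{t_*}\mathrm{tr}(\Gamma_t^2)\,dt=\mathbb E\|Y-\bar f\|^2\le1$. Therefore
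$$\mathbb E\,\mathrm{tr}\,\Sigma_{t_*}=\epsilon^2d+\mathbb E\int_0^{t_*}\mathrm{tr}(I-C_t^2)\,dt\le\epsilon^2d+\Lambda^{-2}=2\epsilon^2d .$$
Conditioning on $W$, and then using $\|f\|\le1$ and (4),
$$\mathbb E\langle z+\alpha\zeta,f(\zeta)-Y\rangle=\alpha\,\mathbb E\langle\Sigma_{t_*}^{1/2}\omega,f(\zeta)\rangle\le\alpha\sqrt{2\epsilon^2d}\le\sqrt2\,r\epsilon .\qquad∎$$

### B.4 Completing the Proof

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\bar H$ with eigenvalue at least $\epsilon^4\Lambda$. In the remaining directions, Lemma B.2 gives
$$\mathbb E\|(I-\Pi)(Y-\bar f)\|^2\le\Lambda\,\mathrm{tr}\big((I-\Pi)\bar H\big)\le d\,\epsilon^4\Lambda^2=\epsilon^2 .\tag{6}$$

On the range of $\Pi$ we complete a martingale to a Gaussian, a device due to Maurey (see Eldan and Lehec 2014). Let $J_t=\epsilon^4\bar H^{+}\Pi\Gamma_t$ for $t\le t_*$, where $\bar H^+$ is the pseudoinverse, and let $J_t=0$ afterwards. Then $\|J_t\|\le1$. With a new independent Brownian motion $W'$, set
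$$u=-\int_0^1J_t\,dW_t+\int_0^1(I-J_tJ_t^\top)^{1/2}\,dW'_t .$$
By Lévy's characterization, $u$ is standard Gaussian. For $b=\beta/\epsilon^4\le1$,
$$b\bar H\,\mathbb E[u\mid W]=\beta\,\Pi(\bar f-Y).$$

Apply Lemma B.1 to this $u$ and condition on $W$. Adding the component in the range of $I-\Pi$, we obtain for every $v$
$$\beta\langle v,\bar f-Y\rangle\le\Delta^z(v)+c_1+e_1\|v\|,\tag{7}$$
where
$$c_1=\mathbb E[c_0(u)\mid W],\qquad e_1=\mathbb E[e_0(u)\mid W]+\beta\|(I-\Pi)(Y-\bar f)\| .$$
By Lemma B.1 and (6), $\mathbb Ec_1\le\nu b^2$ and $\mathbb Ee_1^2\le2b^4+2\beta^2\epsilon^2$.

Now let $z$ be random again, and let $w=z+\alpha\zeta$ with $\zeta$ from Lemma B.2. The pair $(z,w)$ has the same law as in Section B.1. Define $(y,c,e)=\mathbb E[(Y,c_1,e_1)\mid w]$, so that $y\in K$. Conditioning (7) on $w$ and using (5) gives the certificate inequality almost surely for all rational $v$, and then for all $v$ by continuity. Finally,
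$$\mathbb E[h(w)-\langle w,y\rangle]=\mathbb E\langle w,f(\zeta)-Y\rangle\le\sqrt2\,r\epsilon,$$
while $\mathbb Ec=\mathbb Ec_1$ and $\mathbb Ee^2\le\mathbb Ee_1^2$. ∎

## C Proof of Theorem 4.3

We first show that reweighting the population produces certificates.

**Lemma C.1.** *Fix $w$. Let $a$ be a function of $w+\xi$ with values in an interval of length $N$, and let $\beta\le1/(2N)$. If*
$$y=G(w)+\mathbb E\big[a\,(x(w+\xi)-G(w))\big]$$
*lies in $K$, then $(y,\,2\sigma\beta^2\mathbb Ea^2,\,0)$ is a $\beta$-certificate for $w$.*

*Proof.* We use the drift of Föllmer (1985). Write $Z=w+\xi=w+\sigma W_1$ for a Brownian motion $W$, and let $\chi=x(Z)$. The function $q=1-\beta(a-\mathbb Ea)$ is a probability density with $q\ge1/2$ and $\mathbb E[q\chi]=G(w)+\beta(G(w)-y)$.

Let $q_t=\mathbb E[q\mid\mathcal F_t]=1+\int_0^t\langle m_s,dW_s\rangle$. By Girsanov's theorem, under the measure with density $q$, the vector $u=Z-\sigma\int_0^1m_t/q_t\,dt$ has the original law of $w+\xi$. Averaging (3) under this measure gives
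$$\beta\langle v,G(w)-y\rangle\le\Delta_w(v)+c,\qquad c=\mathbb Eh(Z)-\mathbb E[q\,h(Z)]+\sigma\,\mathbb E\int_0^1\frac q{q_t}\langle m_t,\chi\rangle\,dt .$$

The Clark–Ocone formula gives $h(Z)=\mathbb Eh(Z)+\sigma\int_0^1\langle\mathbb E[\chi\mid\mathcal F_t],dW_t\rangle$. Hence $\mathbb E[q\,h(Z)]-\mathbb Eh(Z)=\sigma\,\mathbb E\int_0^1\langle m_t,\chi\rangle\,dt$, and
$$c=\sigma\,\mathbb E\int_0^1\frac{q-q_t}{q_t}\langle m_t,\chi\rangle\,dt\le2\sigma\,\mathrm{Var}(q)\le2\sigma\beta^2\mathbb Ea^2 .$$
The first inequality is Cauchy–Schwarz, with $q_t\ge1/2$, $\|\chi\|\le1$, $\mathbb E(q-q_t)^2\le\mathrm{Var}(q)$ and $\mathbb E\int_0^1\|m_t\|^2dt=\mathrm{Var}(q)$. ∎

**Part (a).** Select the best of $k$ independent teachers according to $R^{w^\star}$. The law of the selected weight vector has a density $a\in[0,k]$ with respect to that of $w^\star+\xi$. Thus $\mathbb Ea=1$ and $\mathbb Ea^2\le k$.

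The point $y$ of Lemma C.1 is the selected teacher's mean feature vector, so $y\in K$ and $\langle w^\star,y\rangle$ is the benchmark. The lemma gives $c/\beta\le2\sigma\beta k\le\epsilon$, and (1) finishes the proof.

**Part (b).** We use a rank argument in the spirit of Russo and Van Roy (2016). In the notation of Section B.1 with $r=1$, take siblings $u_j=z+\alpha\zeta_j$ for $j=0,\dots,N$, where $u_0=w^\star$ and $u_1/\rho=w^\star+\xi$.

Let $P$ be the orthogonal projection onto the column space of the $(N+1)\times(d+1)$ matrix with rows $(1,x(u_j)^\top)$. Since $P$ fixes this matrix,
$$\sum_{j\ge1}P_{0j}\big(x(u_j)-G(w^\star)\big)=(1-P_{00})\big(x(w^\star)-G(w^\star)\big).$$
Put $a=\mathbb E[NP_{01}\mid u_0,u_1]$ and $p=\mathbb E[P_{00}\mid u_0]\in[0,1]$. Condition the identity on $u_0$ and use exchangeability of $u_1,\dots,u_N$. It follows that the point of Lemma C.1 is
$$y=(1-p)\,x(w^\star)+p\,G(w^\star)\in K .$$

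Exchangeability of all $N+1$ siblings gives $\mathbb Ep=\mathbb E\,\mathrm{tr}P/(N+1)\le(d+1)/(N+1)$. Also $\sum_{j\ge1}P_{0j}^2=P_{00}-P_{00}^2\le1/4$. So $|a|\le N/2$ and, averaging over $w^\star$ as well, $\mathbb Ea^2\le N\,\mathbb EP_{00}\le d+1$. Lemma C.1 gives $\mathbb Ec/\beta\le\sigma(d+1)/N\le\epsilon$.

Finally, $\langle w^\star,x(w^\star)-x(w^\star+\xi)\rangle\le\langle\xi,x(w^\star+\xi)-x(w^\star)\rangle$, and the mean of the right side over $\xi$ is at most $\nu$. Hence $\mathbb E[h(w^\star)-\langle w^\star,y\rangle]\le\nu\,\mathbb Ep\le\epsilon$. By (1), the expected regret is at most $16\epsilon$. ∎

## D Proofs of Theorems 4.4 and 5.2

**Theorem 4.4.** Let $d=2k$ and $\gamma=0$. There are *ordinary* arms $(u,0)/\sqrt d$ for $u\in\{\pm1\}^k$, and two *special* arms $\pm(0,\mathbf 1)/(4\sqrt d)$, where $\mathbf 1\in\mathbb R^k$. Let $w^\pm=\pm(0,\mathbf 1)/\sqrt k$. The optimal reward is $1/(4\sqrt2)<0.177$ under either sign.

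Write a teacher's noise as $\omega/\sqrt d$, with $\omega$ standard Gaussian. The teacher values the best ordinary arm at $\sum_{j\le k}|\omega_j|/d$. This has mean above $0.398$ and is $(2d)^{-1/2}$-Lipschitz in $\omega$. By Gaussian concentration, it exceeds $1/4$ except with probability at most $e^{-d/50}$.

The teacher values each special arm at no more than $0.177+|\sum_{j>k}\omega_j|/(4d)$. This is below $1/4$ except with probability at most $2e^{-d/50}$.

Couple the two instances by using the same noise and the same randomness for the algorithm. With probability at least $1-3ne^{-d/50}\ge1/2$, the data and hence the outputs coincide. The two rewards then sum to zero, so the two regrets sum to $1/(2\sqrt2)$. One of the expected regrets is therefore at least $1/(8\sqrt2)>1/12$. ∎

**Theorem 5.2.** Let the $E_{ik}$ be independent standard exponentials. Consider the two instances
$$w^\star=\pm\frac{\mathbf 1}{\sqrt d},\qquad\eta_{ik}=\pm\frac{E_{ik}-1}{(1-\ln2)\sqrt d},$$
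with the same sign throughout. The noise is $6$-regular because $\mathbb E(E_{ik}-1)^4=9$.

Each $w_{ik}$ is a nonzero multiple of $E_{ik}-\ln2$, whose sign is a fair coin. So in both instances the teachers choose uniformly random arms, and the uniform mixture has expected reward $0$. Any algorithm's output has the same law in both instances, so its two expected rewards sum to zero. The optimum is $1$ in each. ∎

## E Proof of Theorem 5.1

Implicit constants depend only on $M$. Regret is at most $2$, so we may assume $\epsilon<1$. The simulated noise is rotation invariant, so we may keep the original features and give the teachers weights $U(w^\star+\eta_i)$, with ground truth $Uw^\star$.

Let $\nu_0^2=\mathbb E\|\eta_i\|^2\in[M^{-2},M^2]$. Let $\ell>0$ be independent of everything else, with $d\ell^2\sim\chi^2_d$. Then $w=\ell\,Uw^\star/\nu_0$ has law $\mathcal N_{1/\nu_0}$. With $\xi\sim\mathcal N_1$, the mean features of the true and Gaussian populations are
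$$\bar\mu=\mathbb E_\eta\,x\big(U(w^\star+\eta)\big),\qquad G(w)=\mathbb E_\xi\,x\big(U(\ell w^\star+\nu_0\xi)\big).$$

**Lemma E.1.** $\mathbb E\|\bar\mu-G(w)\|^2=O(d^{-1/2})$.

*Proof.* For unit vectors $u,u'$ with $\langle u,u'\rangle=t$, let $k(t)=\mathbb E_U\langle x(Uu),x(Uu')\rangle$. We use two classical facts (Müller 1966).

First, expanding $x$ in spherical harmonics gives $k(t)=\sum_ja_jP_j(t)$. Here $P_j$ is the Gegenbauer polynomial for $S^{d-1}$, normalized by $P_j(1)=1$, and $a_j$ is the squared $L^2$ norm of the degree-$j$ component of $x$. So $a_j\ge0$ and $\sum_ja_j\le1$.

Second, Laplace's formula states that $P_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform point on $S^{d-2}$. In particular $\mathbb E\omega^2=1/(d-1)$.

Let $t_0=1/(1+\nu_0^2)$ and $k_0=\sum_ja_jt_0^j$. For complex $\lambda$ with $|\lambda|\le1$, we have $|\lambda^j-t_0^j|\le|\lambda-t_0|/(1-t_0)$. Therefore
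$$|k(t)-k_0|\le\frac{|t-t_0|+(d-1)^{-1/2}}{1-t_0}.\tag{8}$$

Let $u_1,u_2$ be independent copies of $w^\star+\eta$. Let $u_3,u_4$ be copies of $\ell w^\star+\nu_0\xi$ with the same $\ell$ and independent $\xi$. Then
$$\mathbb E\|\bar\mu-G(w)\|^2=k_{12}-2k_{13}+k_{34},\qquad k_{ab}=\mathbb E\langle x(Uu_a),x(Uu_b)\rangle .$$

For an independent copy $\eta'$ of $\eta$, regularity gives
$$\mathbb E\langle\eta,w^\star\rangle^2\le M^2/d,\qquad\mathbb E\langle\eta,\eta'\rangle^2\le M^4/d,\qquad\mathrm{Var}\|\eta\|^2\le M^4/d .$$
Bounds of the same order hold when $\eta$ or $\eta'$ is replaced by $\nu_0\xi$, and $\mathbb E(\ell-1)^2\le\mathbb E(\ell^2-1)^2=2/d$. Hence, with errors $O(d^{-1/2})$ in $L^2$, we have $\|u_a\|^2\approx1+\nu_0^2$ and $\langle u_a,u_b\rangle\approx1$ for $a\ne b$.

By Chebyshev's inequality, the event that some $\|u_a\|^2<1/2$ has probability $O(1/d)$. Outside this event, the cosine between $u_a$ and $u_b$ differs from $t_0$ by $O(d^{-1/2})$ in $L^1$. Since $U$ is independent of the $u_a$, (8) gives $k_{ab}=k_0+O(d^{-1/2})$. The terms $k_0$ cancel. ∎

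Now condition on $(U,\ell)$. The trajectories are then i.i.d., and $n\ge\kappa^{-2}$. Apply Theorem 3.2 to $w$ with $\delta=\|\bar\mu-G(w)\|+\kappa$, using the certificate of Lemma 4.2 for $r=1/\nu_0$ and $\nu=1$.

Since $\kappa^2\ge d^{-1/2}$, Lemma E.1 gives $\mathbb E\delta^2=O(\kappa^2)$. Also $\mathbb Ec\le\beta\epsilon$, $\mathbb Ee^2\le4\kappa^2$ and $\mathbb E\|w\|^2\le M^2$. Averaging over $(U,\ell)$ yields
$$\mathbb E\big[h(w)-R^w(\hat\pi)\big]=O(\epsilon).$$
The variable $\ell$ is independent of $U$ and $\hat\pi$, so the left side equals $(\mathbb E\ell/\nu_0)\,\mathbb E\,\mathrm{Reg}(\hat\pi)$. As $\mathbb E\ell\ge1/2$ and $\nu_0\le M$, the theorem follows. ∎
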